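# A Short Convex Hull Proof for the Mixing Set with Two Divisible Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constantino, Miller and Van Vyve proved that the two-level mixing inequalities describe the convex hull of the mixing set whose integer variables are unrestricted and have two coefficients, one dividing the other. We give a short, self-contained proof of this theorem for arbitrary real right-hand sides. Given an objective function, we name one inequality that is tight at every optimal solution, and we verify this by a single exchange between two optimal solutions. The proof needs no separation result, total unimodularity, induction or extended formulation.

## 1 Introduction

We consider the mixed integer set $P^{MMIX}$ defined by

$$
\begin{aligned}
& s+Lz_i\ge b_i, && i\in I_1=\{1,\dots,k\},\\
& s+Cz_i\ge b_i, && i\in I_2=\{k+1,\dots,n\},\\
& s\ge 0,\quad z\in\mathbb Z^n,
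\end{aligned}
$$

where $b\in\mathbb R^n$, $L>0$ and $C/L$ is a positive integer.

When only one coefficient occurs, the convex hull is given by the mixing inequalities of Günlük and Pochet [2001]. Constantino, Miller and Van Vyve [2010], hereafter CMV, mixed twice to obtain the *two-level mixing inequalities*. Their Theorem 13 states that these describe $\operatorname{conv}(P^{MMIX})$. Our purpose is to simplify its proof.

CMV give two arguments. The first starts from a separation result for mixing sets (Pochet and Wolsey [1994], Miller and Wolsey [2003]) and characterizes the most violated two-level inequality. This yields a linear system for each face, which is shown to be integral by total unimodularity and induction on $|I_1|$. The second decomposes $s$ using additional variables. A case analysis on the objective function shows that the resulting formulation is integral (their Proposition 23), and a projection is then needed to return to the original space.

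We know of no other proof of the theorem. For any number of divisible coefficients, Zhao and de Farias [2008] determine the extreme points and rays, while Conforti, Di Summa and Wolsey [2008] and Conforti and Zambelli [2009] give compact extended formulations. The two-level inequalities would still have to be derived from these descriptions. Yu and Küçükyavuz [2025] recover the case of one coefficient from $L^\natural$-convexity; their result for several capacities concerns binary variables.

We use the method of Lovász [1979], which is to show that the optimal solutions for any objective function all satisfy one of the proposed inequalities at equality. The closest earlier argument is Proposition 23 of CMV, where this method is applied in the extended space. From it we borrow two ideas: the first-level index set is read off the support of the objective, and the first-level form depends on whether a certain ray has zero cost. What we add is the choice of the second-level index set and the exchange that justifies it (Lemma 4). These let us stay in the original space. Replacing two optimal solutions by two others with the same sum is itself a familiar device, for instance in discrete convex analysis (Murota [2003]).

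Section 2 states the inequalities and proves their validity. Section 3 proves that they suffice, and Section 4 contains closing remarks. We assume only that a finitely generated convex set is a polyhedron, and that a full-dimensional polyhedron is described by its facets.

## 2 Two-level Mixing Inequalities

After dividing $s$, $b$ and $C$ by $L$, we may assume that $L=1$ and that $C$ is a positive integer.

Our first lemma is the mixing inequality of Günlük and Pochet [2001], together with a condition for equality. Call $w\in\mathbb Z^m$ a *step* if $w_1\ge\dots\ge w_m\ge w_1-1$.

**Lemma 1** *Let $m\ge1$, $0=\gamma_0\le\gamma_1\le\dots\le\gamma_m\le\Pi$ and $w\in\mathbb Z^m$. Put*

$$
A(w)=\sum_{t=1}^m(\gamma_t-\gamma_{t-1})w_t,\qquad B(w)=A(w)+(\Pi-\gamma_m)(w_1-1),
$$

*and $\mu=\max_{1\le t\le m}\{\gamma_t+\Pi(w_t-1)\}$. Then*

1. *$A(w)\le\max\{\mu,0\}$, with equality if $w$ is a step with entries in $\{0,1\}$;*
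2. *$B(w)\le\mu$, with equality if $w$ is a step.*

**Proof:** Let $q=\max_t w_t$ and let $p$ be the last index with $w_p=q$. Then $\mu=\gamma_p+\Pi(q-1)$. Let $\bar w$ have its first $p$ entries equal to $q$ and the others equal to $q-1$. We have $w\le\bar w$, with equality if $w$ is a step. Since $A$ and $B$ are nondecreasing,

$$
A(w)\le A(\bar w)=\gamma_p+\gamma_m(q-1),\qquad B(w)\le B(\bar w)=\mu .
$$

This proves 2, and it proves 1 when $q\ge1$. When $q\le0$ we have $A(w)\le0=\max\{\mu,0\}$, with equality if $w=0$. □

We refer to the constraint containing $z_i$ as *constraint $i$*, and to $s\ge0$ as *constraint $0$*. With the constants $b_0=z_0=0$, the constraints indexed by a nonempty set $T\subseteq I_2\cup\{0\}$ say that

$$
s\ge\sigma_T(z):=\max_{i\in T}\,(b_i-Cz_i).
$$

For $0\le j\le n$, let $\eta_j\in(0,1]$ be congruent to $b_j$ modulo 1. In particular $\eta_0=1$. Because $C$ is an integer, for $z\in\mathbb Z^n$ we have

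$$
\text{constraint } j \text{ is tight at }(s,z)\ \Longrightarrow\ s\equiv\eta_j \pmod 1. \tag{1}
$$

Define

$$
g_j(x)=\lfloor x-\eta_j\rfloor+1 .
$$

This function is nondecreasing, $g_j(0)=0$, and $g_j(x+d)=g_j(x)+d$ for $d\in\mathbb Z$.

For $i\in I_2$ let $\alpha_i=\lceil b_i/C\rceil$ and $\delta_i=b_i-C(\alpha_i-1)\in(0,C]$. Number $I_2$ so that $\delta_{k+1}\le\dots\le\delta_n$. Put $\kappa_i^j=g_j(\delta_i)$, so that $0\le\kappa_{k+1}^j\le\dots\le\kappa_n^j\le C$. Explicitly, $\kappa_i^j$ equals $\lceil\delta_i\rceil$ if $\eta_i\ge\eta_j$ and $\lceil\delta_i\rceil-1$ otherwise, which is the definition in CMV.

For $S=\{i_1<\dots<i_{|S|}\}\subseteq I_2$ and $j\in I_2\cup\{0\}$, the first-level expressions are

$$
\begin{aligned}
\psi_S^j(z)&=\sum_{t=1}^{|S|}(\kappa_{i_t}^j-\kappa_{i_{t-1}}^j)(\alpha_{i_t}-z_{i_t}),\\
\phi_S^j(z)&=\psi_S^j(z)+(C-\kappa_{i_{|S|}}^j)(\alpha_{i_1}-z_{i_1}-1),
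\end{aligned}
$$

where $\kappa_{i_0}^j=0$. The second is used only when $S\ne\emptyset$. For $j\in I_1$ and any $S$, put $\psi_S^j(z)=\phi_S^j(z)=\lceil b_j\rceil-z_j=g_j(b_j-z_j)$.

**Lemma 2** *Let $S\subseteq I_2$, $j\in I_2\cup\{0\}$ and $z\in\mathbb Z^n$. Then*

$$
\psi_S^j(z)\le g_j(\sigma_{S\cup\{0\}}(z))\qquad\text{and, if }S\neq\emptyset,\qquad \phi_S^j(z)\le g_j(\sigma_S(z)).
$$

*If some $s\in\mathbb R$ satisfies $z_i=\lceil(b_i-s)/C\rceil$ for all $i\in S$, then the second inequality is an equality. If moreover $0\le s<C$, so is the first.*

**Proof:** For $S=\emptyset$ the first inequality reads $0\le0$. Otherwise apply Lemma 1 with $\Pi=C$, $\gamma_t=\kappa_{i_t}^j$ and $w_t=\alpha_{i_t}-z_{i_t}$, so that $A(w)=\psi_S^j(z)$ and $B(w)=\phi_S^j(z)$. Since $\gamma_t+C(w_t-1)=g_j(b_{i_t}-Cz_{i_t})$, we get

$$
\mu=g_j(\sigma_S(z)),\qquad \max\{\mu,0\}=g_j(\sigma_{S\cup\{0\}}(z)).
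$$

Under the additional hypothesis, $w_t=\lfloor(s-\delta_{i_t})/C\rfloor+1$. This is a step because the $\delta_{i_t}$ are nondecreasing and lie in $(0,C]$. Its entries are in $\{0,1\}$ if $0\le s<C$. □

Now choose $\theta\in\{\psi,\phi\}$, a set $S\subseteq I_2$, and a nonempty set $U=\{j_1,\dots,j_{|U|}\}\subseteq I_1\cup S\cup\{0\}$ such that $\theta_S^j$ is defined for all $j\in U$. List $U$ so that $\eta_{j_1}\le\dots\le\eta_{j_{|U|}}$, and read $\eta_{j_0}$ as $0$. The *two-level mixing inequalities* are

$$
s\ge\sum_{u=1}^{|U|}(\eta_{j_u}-\eta_{j_{u-1}})\,\theta_S^{j_u}(z), \tag{2}
$$

$$
s\ge\sum_{u=1}^{|U|}(\eta_{j_u}-\eta_{j_{u-1}})\,\theta_S^{j_u}(z)+(1-\eta_{j_{|U|}})\bigl(\theta_S^{j_1}(z)-1\bigr). \tag{3}
$$

With the two choices of $\theta$, these are the four families (42)–(45) of CMV.

**Proposition 3** *Inequalities (2) and (3) are valid for $P^{MMIX}$. Moreover, (3) is tight at $(s,z)\in\mathbb R\times\mathbb Z^n$ provided that*

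*(a) $s\equiv\eta_j\pmod 1$ for some $j\in U$, and*

*(b) $\theta_S^j(z)=g_j(s)$ for all $j\in U$.*

**Proof:** The right-hand sides of (2) and (3) are $A(w)$ and $B(w)$ in Lemma 1, with $\Pi=1$, $\gamma_u=\eta_{j_u}$ and $w_u=\theta_S^{j_u}(z)\in\mathbb Z$. At a point of $P^{MMIX}$ we have $\theta_S^j(z)\le g_j(s)$, by constraint $j$ if $j\in I_1$ and by Lemma 2 otherwise. Hence

$$
\mu\le\max_{j\in U}\,\bigl(\eta_j+\lfloor s-\eta_j\rfloor\bigr)\le s. \tag{4}
$$

Since also $s\ge0$, Lemma 1 gives validity.

Under (a) and (b), both inequalities in (4) are equalities. Also $w_u=\lfloor s-\eta_{j_u}\rfloor+1$ is a step, so $B(w)=\mu=s$. □

**Example 1** We use the instance of CMV with $I_1=\{1,2\}$, $I_2=\{3,4\}$, $C=5$ and $b=(3.8,\,5.3,\,1.6,\,9.9)$. Take $\theta=\psi$, $S=\{3,4\}$ and $U=\{3,1,4,0\}$. Then (3) is

$$
\begin{aligned}
s\ge{}&0.6\,[2(1-z_3)+3(2-z_4)]+0.2\,[4-z_1]\\
&+0.1\,[(1-z_3)+4(2-z_4)]+0.1\,[(1-z_3)+3(2-z_4)],
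\end{aligned}
$$

that is, $s+0.2z_1+1.4z_3+2.5z_4\ge7.2$. □

## 3 The Convex Hull

Given an objective function, we want (a) and (b) to hold at all optimal solutions. Condition (a) asks for $U$ to be large, and condition (b) asks for it to be small. The next lemma identifies indices of $I_2\cup\{0\}$ that can safely be included.

**Lemma 4** *Let $U_1\subseteq I_1$, $T\subseteq I_2\cup\{0\}$ and $f\in\mathbb R^n$. Let $Q$ be the set of points of $\mathbb R\times\mathbb Z^n$ satisfying the constraints in $U_1\cup T$, and let $M$ be the set of minimizers of $s+fz$ over $Q$. Suppose that constraint $j\in T$ is tight at some point of $M$ at which no constraint in $U_1$ is tight. Then*

$$
g_j(\sigma_T(z))=g_j(s)\qquad\text{for all }(s,z)\in M.
$$

**Proof:** Let $(s',z')$ be the point in the hypothesis and let $(s,z)\in M$. Let $t$ be the largest number with $t\le s$ and $t\equiv\eta_j\pmod1$. Since $g_j(t)=g_j(s)$ and $\sigma_T(z)\le s$, it is enough to show that $t\le\sigma_T(z)$.

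Suppose that $t>\sigma_T(z)$. By (1), $d=t-s'$ is an integer. Split $z=(x,y)$ and $z'=(x',y')$ according to $I_1$ and $I_2$, and form the points

$$
v=(s'+d,\ x'-d\mathbf 1,\ y),\qquad v'=(s-d,\ x+d\mathbf 1,\ y'),
$$

where $\mathbf 1$ is the all-ones vector.

The constraints in $U_1$ have the same slacks at $v$ as at $(s',z')$, and the same slacks at $v'$ as at $(s,z)$. The constraints in $T$ hold at both points, because

$$
s'+d=t>\sigma_T(z),\qquad s-d\ge s'\ge\sigma_T(z').
$$

Thus $v,v'\in Q$. As $v+v'=(s,z)+(s',z')$, both are optimal. But no constraint of $Q$ is tight at $v$, so its first coordinate can be decreased, a contradiction. □

**Proposition 5** *If a nonzero linear function $hs+fz$ attains its minimum over $P^{MMIX}$, then there is an inequality (3) that is tight at every minimizer.*

**Proof:** Let $r$ be the vector with $s=C$, $z_i=-C$ for $i\in I_1$, and $z_i=-1$ for $i\in I_2$. Adding $r$ to a point does not change the slacks of constraints $1,\dots,n$. So $P^{MMIX}$ is closed under adding $r$, as it is under adding unit vectors. Therefore $h\ge0$, $f\ge0$ and

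$$
\rho:=Ch-C\sum_{i\in I_1}f_i-\sum_{i\in I_2}f_i\ge0 .
$$

Since $h=0$ would force $f=0$, we may scale so that $h=1$.

*Choosing the inequality.* Put $U_1=\{i\in I_1:f_i>0\}$, $S=\{i\in I_2:f_i>0\}$ and

$$
(\theta,T)=\begin{cases}(\psi,\ S\cup\{0\})&\text{if }\rho>0,\\ (\phi,\ S)&\text{if }\rho=0.\end{cases}
$$

Define $Q\supseteq P^{MMIX}$ and $M$ as in Lemma 4. Any point of $Q$ can be moved into $P^{MMIX}$ at no cost: if $\rho=0$, add $r$ until $s\ge0$, and in either case increase the $z_i$ with $f_i=0$. Hence $M$ contains all minimizers over $P^{MMIX}$.

Let $U_2$ be the set of $j\in T$ that satisfy the hypothesis of Lemma 4, and let $U=U_1\cup U_2$. We check conditions (a) and (b) of Proposition 3 at an arbitrary $(s,z)\in M$.

*Condition (a).* Since $s$ cannot be decreased, some constraint in $U_1\cup T$ is tight. If none in $U_1$ is tight, then a tight one belongs to $U_2$ by definition. So $U$ is nonempty, and (a) follows from (1).

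*Condition (b).* No $z_i$ with $f_i>0$ can be decreased, so

$$
z_i=\lceil b_i-s\rceil\quad(i\in U_1),\qquad z_i=\lceil(b_i-s)/C\rceil\quad(i\in S).
$$

For $j\in U_1$ this gives $\theta_S^j(z)=\lceil b_j\rceil+\lfloor s-b_j\rfloor=g_j(s)$. If $\rho>0$, then $0\le s<C$, because $0\in T$ and at a point with $s\ge C$ we could subtract $r$ and lower the cost. So for either value of $\theta$, the equality case of Lemma 2 applies to every $j\in U_2$. Together with Lemma 4 it gives

$$
\theta_S^j(z)=g_j(\sigma_T(z))=g_j(s). \qquad\square
$$

**Example 1 (continued)** For the objective $s+0.2z_1+1.4z_3+2.5z_4$ we have $U_1=\{1\}$, $S=\{3,4\}$ and $\rho=0.1$. The variable $z_2$ is free in $Q$, and the points of $M$ have $(s,z_1,z_3,z_4)$ equal to one of

$$
(0,4,1,2),\qquad(1.6,3,0,2),\qquad(1.8,2,0,2),\qquad(4.9,-1,0,1).
$$

The only tight constraints of $Q$ at these points are $0$, $3$, $1$ and $4$, respectively. Thus $U_2=\{0,3,4\}$, and the proof returns the inequality displayed earlier. □

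**Theorem 6** (Constantino, Miller and Van Vyve [2010]) *Let $L=1$, let $C$ be a positive integer and let $b\in\mathbb R^n$. Then $\operatorname{conv}(P^{MMIX})$ is the set of points of $\mathbb R^{n+1}$ that satisfy all the inequalities (2) and (3).*

**Proof:** We first check that the convex hull is a polyhedron. Given a point of $P^{MMIX}$, subtract $r$ until $0\le s<C$. Then lower each $z_i$ to its least feasible value, which leaves finitely many possibilities for $z$. Finally lower $s$ to its least feasible value. The result lies in a fixed finite set $V\subseteq P^{MMIX}$. Since $P^{MMIX}$ is closed under adding $r$ and the unit vectors, $\operatorname{conv}(P^{MMIX})$ is the sum of $\operatorname{conv}(V)$ and the cone generated by these vectors. It is therefore a full-dimensional polyhedron.

Each facet is the convex hull of the minimizers over $P^{MMIX}$ of a nonzero linear function. By Proposition 5, some inequality (3) is tight on it. This inequality is valid and has a nonzero coefficient on $s$, so it defines the facet. As all the inequalities (2) and (3) are valid by Proposition 3, the theorem follows. □

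## 4 Conclusions and Future Directions

The proof shows that the inequalities (3) alone suffice, in agreement with Observation 8 of CMV. It also covers right-hand sides that are multiples of their coefficients, which CMV set aside for convenience. We have not reproved their results on separation, extended formulations or additional constraints on $z$, for which their analysis gives more information than ours.

The exchange in Lemma 4 uses very little about $\sigma_T$: it does not depend on the variables in $I_1$, and its value at one optimal point is congruent to $\eta_j$. This suggests trying the same argument on three or more divisible coefficients, and on other sets that share only their continuous variable with a mixing set.
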